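\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\def\R{\mathbb R}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\co{\operatorname{co}}
\def\gph{\operatorname{gph}}
\def\cP{\mathcal P}
\def\cE{\mathcal E}
\def\cN{\mathcal N}

\begin{document}
\title{Finiteness of Contact Switches for Analytic Sweeping Processes and Minimum-Effort Motions under Positive Linear Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider nonconvex sweeping processes whose moving sets are given by finitely many real analytic inequalities with positively linearly independent active gradients. For analytic perturbations and piecewise analytic controls, we prove that every trajectory is piecewise analytic. Its set of active constraints therefore changes only finitely many times on a compact time interval. Under the same qualification condition, we obtain this conclusion for shortest paths among analytic obstacles. We also obtain it for all local minimizers of a class of free-time control problems with analytic data, unconstrained additive controls in all directions, and isotropic quadratic effort. Linear independence, constant rank, strict complementarity, and conditions on the angles at corners are not required. These results follow from one theorem on differential inclusions of first and second order generated by a maximum of analytic functions. They apply to crowds of arbitrarily many rigid disks in free space.
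\end{abstract}

\noindent{\em Keywords:} sweeping processes, optimal control, state constraints, Zeno behavior, analytic obstacles, subanalytic sets, motion models

\section{Introduction and Problem Formulation}

Moreau's {\em sweeping process} \cite{moreau} describes a point driven by the boundary of a moving set. We study it in the perturbed form
\begin{equation}\label{sp}
\dot x(t)\in f\big(t,x(t)\big)-N_{C(t)}\big(x(t)\big)\ \mbox{ a.e. }t\in[0,T],\qquad
C(t):=\big\{x\in\R^n\;\big|\;g_i(t,x)\ge0,\ i=1,\ldots,m\big\},
\end{equation}
where $N$ is the limiting normal cone and $C(t)$ need not be convex. The law of motion depends on the active index set $I(t):=\{i\,|\,g_i(t,x(t))=0\}$. An instant near which $I(\cdot)$ is not constant is called a {\em contact switch}.

Cao, Mordukhovich, Nguyen, Nguyen, and Thieu \cite{source} developed finite-difference approximations for free-time optimal control of such processes. They require the active gradients to be {\em positively} linearly independent, which is the qualification condition available in crowd motion models \cite{mv}. They also assume that the velocities and controls of the reference process have bounded variation. Continuous-time optimality conditions with free time were obtained afterwards in \cite{brb,cmnp}. When optimality conditions are used to compute motions, as in \cite[Section~8]{source} and \cite{several,planar}, the horizon is cut at the contact times and the resulting arcs are treated one at a time. This procedure, like event-driven integration of \eqref{sp}, presupposes that there are {\em finitely many} contact switches. For $C^\infty$ data there may be infinitely many. The data of the motion models are analytic, and we ask whether this suffices.

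Several partial answers are known. Absence of accumulating switches, or {\em non-Zenoness}, was proved in \cite{hp,ps,sp} for classes of complementarity and variational systems that reduce to differential equations with continuous right-hand sides. The dynamics \eqref{sp} is discontinuous. For passive linear networks \cite{hcs}, and for analytic impact mechanics with independent constraints \cite{ballard}, the motion is known to be analytic immediately {\em after} each instant. Such results do not exclude an accumulation {\em before} an instant, as the bouncing ball shows. For optimal motions, the closest result is that of Albrecht and Berg \cite{ab} on the obstacle problem for geodesics \cite{abb}: in the presence of one analytic obstacle, a Euclidean geodesic has locally finitely many switch points. Yang \cite{yang} studied two obstacles in $\R^3$. We know of no earlier result for general corners. Under positive linear independence alone, the set where several constraints are active can be a singular variety, so the trajectory need not even be governed by finitely many analytic equations.

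We prove finiteness under positive linear independence for all trajectories of \eqref{sp} with analytic data. We also prove it for local minimizers of the following free-time problem $(P)$, which is of the type introduced in \cite{source}: minimize
\begin{equation}\label{cost}
J[x,u,a,T]:=\varphi\big(x(T),T\big)+\int_0^T\Big(\tfrac12|a-\dot u|^2+\ell(t,x,u,\dot x,\dot u)\Big)dt
\end{equation}
over $x,u\in W^{1,2}([0,T];\R^n)$, $a\in L^2([0,T];\R^n)$, and $T>0$ subject to
\begin{equation}\label{dyn}
\dot x\in a-N_{C+u}(x)\ \mbox{ a.e.},\qquad \nu_l(u(t))\le0\ \ (l=1,\ldots,s),\qquad x(0)=x_0,\qquad (x(T),T)\in\Xi.
\end{equation}
Here $C:=\{x\,|\,g_i(x)\ge0,\ i=1,\ldots,m\}$. The functions $g_i,\nu_l,\ell$ are analytic, the integrand satisfies the convexity and growth conditions stated below, and $\varphi$ and $\Xi$ are arbitrary. We write $(P_0)$ for the version with a fixed set, where $u\equiv0$.

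The form of the effort in \eqref{cost} matters, because it ensures that the normal reaction cannot lower the cost. Our results on minimizers do not cover problems in which it can, such as those with a drift or with agents of unequal speeds. Our result on trajectories does cover these dynamics when the controls are piecewise analytic.

Section~\ref{S2} contains the assumptions and the facts we use about subanalytic sets. Section~\ref{S3} states the main results and derives them from a single theorem on inclusions generated by a maximum of analytic functions. That theorem is proved in the next three sections. Section~\ref{S4} shows that the dynamics becomes polyhedral after rescaling around an analytic arc. Section~\ref{S5} deduces that a solution has a one-sided Taylor series at every instant and that this series converges. Section~\ref{S6} shows that the solution equals the sum of its series. The general plan of constructing a series and then proving uniqueness is that of \cite{ballard}. Here, however, the Cauchy problem has in general several solutions, so the series must be extracted from the given one. Section~\ref{S7} treats motion models and examples, and Section~\ref{S8} lists remaining questions.

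\section{Preliminaries and Standing Assumptions}\label{S2}

The norm $|\cdot|$ is Euclidean, $A^*$ is the transpose of $A$, and $\nabla$ acts on the state variable. The letter $K$ denotes positive constants that may change from line to line. Analytic means real analytic. A function is {\em flat} if it is $O(t^k)$ as $t\downarrow0$ for every $k$.

\begin{definition}
A function on $[0,T]$ is {\sc piecewise analytic} if there is a partition $0=t_0<\ldots<t_k=T$ such that on each $(t_{j-1},t_j)$ it agrees with a function analytic on a neighborhood of $[t_{j-1},t_j]$.
\end{definition}

Given a continuous arc with $x(t)\in C(t)$ on $[0,T]$, we use the following assumptions.

\smallskip
{\bf(H1)} The functions $g_i$ are analytic around the graph of $x(\cdot)$.

{\bf(H2)} For every $t\in[0,T]$, the relation $\sum_{i\in I(t)}\mu_i\nabla g_i(t,x(t))=0$ with $\mu_i\ge0$ implies that all $\mu_i=0$.

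{\bf(H3)} The Lagrangian $L(t,x,v)$ is analytic on $O\times\R^n$, where $O$ is a neighborhood of the graph of $x(\cdot)$, and there
$$
K^{-1}{\rm Id}\le L_{vv}\le K\,{\rm Id},\qquad |L_x|+|L_{vt}|+|v|\,|L_{vx}|\le K(1+|v|^2).
$$

Assumption (H2) follows from (H2.2) and (H2.3) of \cite{source}. Assumption (H3) is needed only for minimizers. It holds if $L$ is a quadratic polynomial in $v$ with analytic coefficients and a positive definite leading part.

Suppose that (H1) holds and $x(\cdot)$ is piecewise analytic. On each piece, $g_i(t,x(t))$ then either vanishes identically or has finitely many zeros. Thus {\em piecewise analyticity implies finiteness of the contact switches}.

Under (H1) and (H2), we have by \cite[Theorem~6.14]{rw} that
\begin{equation}\label{normal}
N_{C(t)}(x(t))=\Big\{-\sum_{i\in I(t)}\mu_i\nabla g_i(t,x(t))\;\Big|\;\mu_i\ge0\Big\}.
\end{equation}
By compactness, there is also a neighborhood of the graph of $x(\cdot)$ on which
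\begin{equation}\label{plicq}
\sum_i\mu_i\le K\Big|\sum_i\mu_i\nabla g_i(t,y)\Big|\quad\mbox{whenever }\mu\ge0\mbox{ and }\mu_i=0\mbox{ for all }i\mbox{ with }g_i(t,y)>0.
\end{equation}

By {\em subanalytic} we mean globally subanalytic. This class contains the semialgebraic sets and the graphs of analytic functions restricted to compact boxes. It is closed under finite unions, complements, products, and projections. Hence every set or function defined from subanalytic ones by a first-order formula is subanalytic. These facts and the next proposition can be found in \cite{dm}.

\begin{proposition}\label{sub}
{\bf(i)} A subanalytic subset of $(0,\delta)\times\R^d$ with nonempty fibers over $(0,\delta)$ contains the graph of a subanalytic function on $(0,\delta)$.

{\bf(ii)} For small $t$, a subanalytic function $h\colon(0,\delta)\to\R$ is either zero or the sum of a convergent Puiseux series $ct^q+\ldots$ with $c\ne0$ and $q$ rational. In particular, for small $t>0$ it is analytic and satisfies
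\begin{equation}\label{der}
t|\dot h(t)|+t^2|\ddot h(t)|\le K|h(t)|.
\end{equation}
\end{proposition}

\section{Sweeping Trajectories and Local Minimizers}\label{S3}

For analytic functions $V_0,\ldots,V_m$ of $(t,x)$, put
$$
V:=\max_iV_i,\qquad \partial V(t,x):=\co\big\{\nabla V_i(t,x)\;\big|\;V_i(t,x)=V(t,x)\big\}.
$$
We treat the orders $r=1$ and $r=2$ together. Write $[x]:=x$ if $r=1$ and $[x]:=(x,\dot x)$ if $r=2$. The following theorem needs no qualification condition.

\begin{theorem}\label{core}
Let either $r=1$ and $\sigma=\pm1$, or $r=2$ and $\sigma=1$. Let $x\in W^{r,\infty}([0,T];\R^n)$ satisfy
\begin{equation}\label{incl}
M(t,[x])\,x^{(r)}\in F(t,[x])+\sigma\,\partial V(t,x)\quad\mbox{a.e. on }[0,T].
\end{equation}
Suppose that the $V_i$ are analytic around the graph of $x$, that $M$ and $F$ are analytic around the graph of $[x]$, and that the matrices $M$ are symmetric and positive definite. Then $x$ is piecewise analytic.
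\end{theorem}

The proof occupies Sections~\ref{S4}--\ref{S6}. We first derive the consequences.

\begin{theorem}\label{traj}
Let $x$ be an absolutely continuous solution of \eqref{sp}. Assume {\rm(H1)} and {\rm(H2)}, and let $f$ be analytic around the graph of $x$. Then $x$ is piecewise analytic and has finitely many contact switches.
\end{theorem}

\begin{proof}
By \eqref{normal}, $\dot x=f+\zeta$ with $\zeta=\sum_{i\in I(t)}\mu_i\nabla g_i$ and $\mu_i\ge0$. For a.e.\ $t$, the derivative of $g_i(t,x(t))$ vanishes for all $i\in I(t)$. Multiplying these identities by $\mu_i$, adding them, and using \eqref{plicq} gives
$$
|\zeta|^2=-\sum_i\mu_i\big(\partial_tg_i+\la\nabla g_i,f\ra\big)\le K\sum_i\mu_i\le K|\zeta|.
$$
Hence $x$ is Lipschitzian and $\sum_i\mu_i\le\Lambda$ for a constant $\Lambda>0$. Define
\begin{equation}\label{pen}
V_0:=0,\qquad V_i:=-\Lambda g_i\quad(i=1,\ldots,m).
\end{equation}
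Along $x$, the maximum is attained at $i=0$ and at the indices $i\in I(t)$. Therefore $-\zeta\in\partial V(t,x)$, and Theorem~\ref{core} applies with $r=1$, $\sigma=-1$, $M={\rm Id}$, and $F=f$.
\end{proof}

By splitting $[0,T]$ into finitely many intervals, Theorem~\ref{traj} extends to the controlled process $\dot x\in f(x,a(t))-N_{C+u(t)}(x)$. Here $f$ and $g_i$ are analytic, (H2) holds, the controls $a$ and $u$ are piecewise analytic, and $u$ is continuous.

\begin{theorem}\label{var}
Let $x$ be a $W^{1,2}$-local minimizer of $\int_0^TL(t,y,\dot y)\,dt$ among the arcs that have the same endpoints and satisfy $y(t)\in C(t)$. Under {\rm(H1)--(H3)}, the arc $x$ is of class $C^1$, is piecewise analytic, and has finitely many contact switches.
\end{theorem}

\begin{proof}
We show that $x$ satisfies the Euler--Lagrange equation with bounded multipliers. Regularity of this kind is known, see \cite{gv}. We include an argument that allows contact at the endpoints.

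{\bf Step~1:} {\em Penalization.} Let $\mathcal B$ be the set of arcs $y$ with the endpoints of $x$ and $\|\dot y-\dot x\|_{L^2}\le\delta$. Take $\delta$ so small that $x$ is optimal among the feasible arcs of $\mathcal B$, and that all arcs of $\mathcal B$ stay in a compact tube where (H1), (H3), and \eqref{plicq} apply. Put $g_i^-:=\max\{-g_i,0\}$. By Tonelli's theorem, the functional
$$
\int_0^T\Big(L(t,y,\dot y)+|y-x|^2+\frac1{2\ve}\sum_ig_i^-(t,y)^2\Big)dt
$$
has a minimizer $y_\ve$ on $\mathcal B$. Every weak cluster point $y$ as $\ve\downarrow0$ is feasible and satisfies $\int(L(t,y,\dot y)+|y-x|^2)\le\int L(t,x,\dot x)$, so $y=x$. Moreover $\int L(t,y_\ve,\dot y_\ve)\le\int L(t,x,\dot x)$, and the uniform convexity of $L$ in $v$ yields $y_\ve\to x$ strongly in $W^{1,2}$. For small $\ve$, the arc $y=y_\ve$ is thus interior to $\mathcal B$. Hence it is of class $C^2$ and
\begin{equation}\label{el}
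L_{vv}\,\ddot y=F(t,y,\dot y)+2(y-x)-\sum_i\mu_i\nabla g_i(t,y),\qquad \mu_i:=g_i^-(t,y)/\ve,
\end{equation}
where $F:=L_x-L_{vt}-L_{vx}v$.

{\bf Step~2:} {\em Uniform bounds.} Let $A_\ve:=\max|\dot y|$, and let $t_0$ maximize $|\mu(t)|$. If this maximum is positive, then $0<t_0<T$. We have
$$
-\sum_i\mu_i(t_0)g_i(t,y(t))\le\ve\la\mu(t_0),\mu(t)\ra\le\ve|\mu(t_0)|^2
$$
with equality at $t_0$. So the second derivative of the left-hand side at $t_0$ is nonpositive. With $\zeta:=\sum_i\mu_i\nabla g_i$ evaluated at $t_0$, this and \eqref{el} give
$$
\la\zeta,L_{vv}^{-1}\zeta\ra\le K(1+A_\ve^2)|\mu(t_0)|.
$$
By \eqref{plicq}, it follows that $|\mu|+|\ddot y|\le K(1+A_\ve^2)$ on $[0,T]$. Suppose that $A_\ve\to\infty$ along a sequence. Near a point of maximal speed, $y_\ve$ then has a displacement of fixed positive size in time $O(1/A_\ve)$. This contradicts equicontinuity. Hence $A_\ve$, $\mu$, and $\ddot y_\ve$ are bounded uniformly in $\ve$.

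{\bf Step~3:} {\em Passage to the limit.} Taking weak$^*$ limits in \eqref{el}, we obtain $x\in W^{2,\infty}$ and $L_{vv}\ddot x=F-\sum_i\mu_i\nabla g_i$. Here $\mu_i\ge0$, $\sum_i\mu_i\le\Lambda$ for some $\Lambda>0$, and $\mu_i(t)=0$ for $i\notin I(t)$. With the functions \eqref{pen}, this is \eqref{incl} for $r=2$, $\sigma=1$, and $M=L_{vv}$.
\end{proof}

Call a feasible process of finite cost a {\em local minimizer} of $(P)$ if it is optimal among the feasible processes that have the same final time and are close to it in $W^{1,2}\times W^{1,2}\times L^2$. This includes the intermediate local minimizers of \cite{source}.

\begin{corollary}\label{opt}
Let $(x,u,a,T)$ be a local minimizer of $(P)$ with analytic $g_i$ and $\nu_l$. Suppose that at each instant the active gradients $\nabla g_i(x-u)$ are positively linearly independent, and that so are the active gradients $\nabla\nu_l(u)$. Suppose also that $L:=\frac12|\dot x-\dot u|^2+\ell$ satisfies {\rm(H3)} for the state $(x,u)$. Then $x$, $u$, and a representative of $a$ are piecewise analytic, and both families of constraints have finitely many switches. The same holds for $(P_0)$, with {\rm(H3)} imposed for the state $x$ only.
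\end{corollary}

\begin{proof}
By \eqref{normal}, the vector $\zeta:=a-\dot x\in N_C(x-u)$ is orthogonal to $\dot x-\dot u$ a.e. Hence $|a-\dot u|^2=|\dot x-\dot u|^2+|\zeta|^2$. For small $\theta>0$, the control $a-\theta\zeta$ generates the same trajectory, and it has a lower cost unless $\zeta=0$. Thus $a=\dot x$. Every nearby pair $(x',u')$ that has the same endpoints and satisfies the pointwise constraints is feasible with $a':=\dot x'$. Therefore $(x,u)$ is a local minimizer as in Theorem~\ref{var} for the constraints $g_i(x-u)\ge0$ and $-\nu_l(u)\ge0$. These constraints satisfy (H2), as one sees by considering first the $x$-components of their gradients.
\end{proof}

In particular, the bounded variation of $\dot x$, $\dot u$, and $a$ assumed in \cite[Theorem~3.1]{source} is automatic for these minimizers. A shortest path traversed at constant speed minimizes the energy. Applying Theorem~\ref{var} in finitely many charts thus extends the theorem of \cite{ab} as follows.

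\begin{corollary}\label{geo}
Let $C=\{g_1\ge0,\ldots,g_m\ge0\}$ be a subset of an analytic Riemannian manifold, with all $g_i$ analytic. Consider a shortest path in $C$ between two points, along which the active gradients are positively linearly independent. Then this path is piecewise analytic in arclength and has finitely many contact switches.
\end{corollary}

\section{Polyhedral Approximations of the Dynamics}\label{S4}

We now begin the proof of Theorem~\ref{core}. The substitutions $t\mapsto t_0\pm t$ preserve the form of \eqref{incl}, and time reversal replaces $\sigma$ by $(-1)^r\sigma$. By compactness of $[0,T]$, it suffices to prove that
\begin{equation}\label{goal}
x\mbox{ agrees on some interval }[0,\delta]\mbox{ with a function analytic at }0.
\end{equation}
The substitution $x=Ay$ replaces $M$ by $A^*MA$, so we may assume that $M(0,[x](0))={\rm Id}$. All estimates below are for sufficiently small $t>0$.

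A {\em reference arc} is a function $\xi$, analytic at $0$, with $x-\xi=O(t^r)$. The Taylor polynomial of $x$ of degree $r-1$ is an example. Given a reference arc, put $w:=x-\xi$ and
$$
U_i(t,y):=V_i(t,\xi+y)+\sigma\big\la F(t,[\xi])-M(t,[\xi])\xi^{(r)},y\big\ra,\qquad U:=\max_iU_i.
$$
Let $\lambda_i(t)$ be convex weights that realize \eqref{incl}. They are supported on the {\em active} indices, which are those with $U_i(t,w)=U(t,w)$. Set
$$
p(t):=\sum_i\lambda_i\nabla U_i(t,w),\qquad E(t):=\sum_{k=0}^{r-1}t^{k-r}|w^{(k)}(t)|.
$$
The function $p$ is determined by \eqref{incl}, and it is measurable and bounded. Since $x^{(r)}$ is bounded and $M(t,[\xi])={\rm Id}+O(t)$, we have
\begin{equation}\label{weq}
M(t,[\xi])\,w^{(r)}=\sigma p+O(|[w]|),\qquad |w^{(r)}-\sigma p|\le Kt\,(E+|p|).
\end{equation}
Put $b_i(t):=\nabla U_i(t,0)$ and define the convex polyhedral function
$$
Q(t,y):=\max_i\big\{U_i(t,0)+\la b_i(t),y\ra\big\}.
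$$
The Hessians $\nabla^2U_i$ are bounded. For small $|y|$ this gives
\begin{equation}\label{semi}
|U(t,y)-Q(t,y)|\le K|y|^2,\qquad U(t,y)\ge U(t,w)+\la p,y-w\ra-K|y-w|^2.
\end{equation}

The next estimate takes the place of a rank condition. Its proof uses a subanalytic selection, in the spirit of \cite{dd,kurdyka}.

\begin{lemma}\label{key}
Let $c(\cdot)$ be subanalytic, and let $\omega(t):=U(t,w(t))-c(t)$. On some interval $(0,\delta)$ we have, in the sense of distributions,
\begin{equation}\label{energy}
\sigma\,\omega^{(r)}\ge\tfrac12|p|^2-K\big(t^{-r}|\omega|+E^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Subtract $c(t)$ from every $U_i$. This does not change the derivatives in $y$.

{\bf Step~1:} {\em Reduction to a pointwise estimate.} The function $\omega$ is the maximum of the $W^{r,\infty}_{\rm loc}$ functions $U_i(t,w(t))$. For a.e.\ $t$, its derivatives up to order $r$ agree with those of every active function. If $r=2$, then $\omega$ is locally semiconvex, so its distributional second derivative dominates the pointwise one. The pointwise derivative is $\omega^{(r)}=\la p,w^{(r)}\ra+R$, where
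$$
R:=\sum_i\lambda_i\,\partial_tU_i(t,y)\ \ (r=1),\qquad R:=\sum_i\lambda_i\,D^2U_i(t,y)\big[(1,v),(1,v)\big]\ \ (r=2)
$$
is evaluated at $y=w$ and $v=\dot w$. Here $D^2$ is the Hessian in $(t,y)$. By \eqref{weq}, $\sigma\la p,w^{(r)}\ra\ge\frac34|p|^2-KE^2$. It therefore suffices to prove that
\begin{equation}\label{rem}
|R|\le K\Gamma,\qquad\mbox{where }\ \Gamma:=t^{-r}|\omega|+|p|E+E^2.
\end{equation}

Let $S$ be the subanalytic set of all $(t,y,v,\lambda)$ with $0<t<\delta$, $|y|\le\delta$, $|v|\le1$, and convex weights $\lambda$, such that each of the two quantities
$$
U_i(t,y),\qquad \partial_tU_i(t,y)+\la\nabla U_i(t,y),v\ra
$$
has the same value for all $i$ with $\lambda_i>0$. For $r=1$, omit $v$ and the second quantity. Regard $\omega=\sum_i\lambda_iU_i$, $p=\sum_i\lambda_i\nabla U_i$, $E$, $R$, and $\Gamma$ as subanalytic functions on $S$, with $(y,v)$ in place of $(w,\dot w)$. The data of our solution belong to $S$ for a.e.\ small $t$. We prove \eqref{rem} on all of $S$ for small $t$.

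{\bf Step~2:} {\em The estimate along a subanalytic arc.} Let $t\mapsto(t,y(t),v(t),\lambda(t))$ be a subanalytic arc in $S$. In this step, dots denote derivatives along this arc. For small $t$ the support of $\lambda$ is constant, and $U_i(t,y(t))=\omega(t)$ for all $i$ in it. If $r=1$, then $R=\dot\omega-\la p,\dot y\ra$, and \eqref{rem} follows from \eqref{der}.

Let $r=2$ and $d:=v-\dot y$. The number $\la\nabla U_i,d\ra$ is the same for all $i$ in the support of $\lambda$, and $\sum_i\dot\lambda_i=0$. Therefore $\sum_i\lambda_i\la\frac{d}{dt}\nabla U_i,d\ra=\la\dot p,d\ra$. Writing $(1,v)=(1,\dot y)+(0,d)$, we obtain
$$
R=\ddot\omega-\la p,\ddot y\ra+2\la\dot p,d\ra+\sum_i\lambda_i\la\nabla^2U_i\,d,d\ra.
$$
By \eqref{der}, $|\ddot\omega|\le Kt^{-2}|\omega|$, $|\ddot y|\le KE$, $|\dot p|\le K|p|/t$, and $|d|\le KtE$. Thus \eqref{rem} holds for small $t$, with a constant that depends on the arc.

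{\bf Step~3:} {\em Uniformity.} Let $\psi(t)\in[0,\infty]$ be the least constant for which \eqref{rem} holds on the fiber of $S$ over $t$. Suppose that $\psi$ is unbounded near $0$. Then the subanalytic function $\chi:=\min\{\psi/2,1/t\}$ tends to infinity. Proposition~\ref{sub}(i) yields a subanalytic arc in $S$ along which $|R|>\chi\Gamma$. This contradicts Step~2.
\end{proof}

We next describe the faces of $Q$. For a nonempty index set $I$, consider the affine space of all $y$ at which the affine functions in $Q$ indexed by $I$ coincide. Ranks of analytic matrices are constant for small $t>0$. So this space is either empty for all small $t$, in which case we ignore $I$, or nonempty for all small $t$. Let $\alpha_I(t)$ be its point of least norm, and let $\Pi_I(t)$ be the orthogonal projector onto its direction. The vector $\beta_I(t):=\Pi_I(t)b_i(t)$ does not depend on $i\in I$. By Cramer's rule, $\alpha_I$, $\beta_I$, and $\Pi_I$ are {\em meromorphic} at $0$. Being bounded, $\Pi_I$ is analytic there. If $q\in\partial Q(t,y)$ and $I$ is the set of indices active for $Q$ at $y$, then
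\begin{equation}\label{face}
({\rm Id}-\Pi_I)\,y=\alpha_I,\qquad \Pi_I\,q=\beta_I.
\end{equation}

Given positive sequences $t_j\to0$ and $\ve_j\to0$, define for $\tau>0$
$$
w_j(\tau):=\frac{w(t_j\tau)}{\ve_j},\qquad p_j(\tau):=\frac{t_j^r\,p(t_j\tau)}{\ve_j},\qquad Q_j(\tau,y):=\frac{t_j^r}{\ve_j^2}\,Q(t_j\tau,\ve_jy).
$$
Let $\cP_j(\tau,\cdot):=({\rm Id}+\partial Q_j(\tau,\cdot))^{-1}$ be the proximal mapping of $Q_j(\tau,\cdot)$. It is nonexpansive. A nonzero meromorphic function behaves like a power of $t$. Hence, along a subsequence, each of the pairs
\begin{equation}\label{pairs}
\big(\alpha_I^j,\beta_I^j\big)(\tau):=\ve_j^{-1}\big(\alpha_I(t_j\tau),\,t_j^r\beta_I(t_j\tau)\big)
\end{equation}
either tends to infinity in norm, locally uniformly, or converges in $C^1_{\rm loc}(0,\infty)$ to a smooth pair $(\bar\alpha_I,\bar\beta_I)$. In the second case we say that $I$ {\em survives}.

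\begin{lemma}\label{blow}
Suppose that the functions $w_j$ are uniformly bounded on compact subsets of $(0,\infty)$. Then the sequence $\cP_j(1,0)$ is bounded. Along a subsequence, $w_j\to\bar w$ in $C^{r-1}_{\rm loc}(0,\infty)$, where $\bar w\in W^{r,2}_{\rm loc}$. For a.e.\ $\tau$, the pair $(\bar w(\tau),\sigma\bar w^{(r)}(\tau))$ is a limit of points of $\gph\partial Q_j(\tau,\cdot)$, and
\begin{equation}\label{lim}
\bar w^{(r)}(\tau)=\bar\alpha_I^{(r)}(\tau)+\sigma\bar\beta_I(\tau)\quad\mbox{for some surviving }I.
\end{equation}
\end{lemma}

\begin{proof}
Let $y_0(t)$ minimize $Q(t,y)+|y|^2/(2t^r)$, and put $\rho:=|y_0|$. These functions are subanalytic, and $-t^{-r}y_0\in\partial Q(t,y_0)$. Hence $\rho\le Kt^r$ and $|\cP_j(1,0)|=\rho(t_j)/\ve_j$. In Steps~1--3 we assume that this ratio is bounded. By Proposition~\ref{sub}(ii), $\rho(t_j\tau)/\ve_j$ is then bounded for $\tau$ in compact sets. The constants below may depend on these sets.

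{\bf Step~1:} {\em Compactness of $w_j$.} Apply Lemma~\ref{key} with $c(t):=Q(t,y_0(t))$. By \eqref{semi} and the subgradient inequality for $Q$ at $y_0$,
$$
-t^{-r}\rho\,(|w|+\rho)-K|w|^2\le\omega\le|p|\,(|w|+\rho)+K(|w|+\rho)^2.
$$
The functions $\omega_j(\tau):=t_j^r\ve_j^{-2}\omega(t_j\tau)$ thus satisfy $|\omega_j|\le K(1+|p_j|)$. From \eqref{energy} and \eqref{weq} we get
$$
\sigma\omega_j^{(r)}\ge\tfrac12|p_j|^2-K\big(1+|p_j|+|w_j^{(r-1)}|^2\big),\qquad
|w_j^{(r)}-\sigma p_j|\le Kt_j\big(1+|p_j|+|w_j^{(r-1)}|\big).
$$
Let $\phi\colon(0,\infty)\to[0,1]$ be smooth with compact support. Testing the first inequality with $\phi^4$ gives
$$
\int\phi^4|p_j|^2\le K+K\int\phi^2|p_j|+K\int\phi^4|w_j^{(r-1)}|^2.
$$
For $r=1$ the last integral is bounded. For $r=2$ it equals $\frac12\int(\phi^4)''|w_j|^2-\int\phi^4\la w_j,\ddot w_j\ra$, so by the second inequality it is at most $K+K\int\phi^4|p_j|$. In both cases $\int\phi^4|p_j|^2\le K$, and $w_j$ is bounded in $W^{r,2}_{\rm loc}$. Along a subsequence, $w_j\to\bar w$ in $C^{r-1}_{\rm loc}$ and $p_j\to\bar p:=\sigma\bar w^{(r)}$ weakly in $L^2_{\rm loc}$.

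{\bf Step~2:} {\em Compactness of $\cP_j$.} The graph of $\partial Q_j(\tau,\cdot)$ contains the point $(y,-\tau^{-r}y)$ with $y=y_0(t_j\tau)/\ve_j$. Hence the mappings $\cP_j$ are locally uniformly bounded. By \eqref{face}, for $y=\cP_j(\tau,\zeta)$ there is a set $I$ with
\begin{equation}\label{prox}
({\rm Id}-\Pi_I)y=\alpha^j_I(\tau),\qquad\Pi_I(\zeta-y)=\beta^j_I(\tau),\qquad\mbox{and so}\quad y=\alpha_I^j(\tau)+\Pi_I\zeta-\beta_I^j(\tau),
\end{equation}
where $\Pi_I=\Pi_I(t_j\tau)$. On a compact set of $(\tau,\zeta)$, only surviving $I$ can occur for large $j$. Thus $\cP_j$ is locally a continuous selection of finitely many mappings with a common Lipschitz constant, and so it has the same Lipschitz constant. Along a subsequence, $\cP_j\to\cP$ locally uniformly.

{\bf Step~3:} {\em Identification of the limit.} We use Minty's argument. Fix $\zeta$ and let $y_j:=\cP_j(\tau,\zeta)$. Adding the subgradient inequality for $Q_j$ at $y_j$ to the rescaled form of \eqref{semi} g... 

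yields
$$
\la p_j-(\zeta-y_j),\,w_j-y_j\ra\ge-Kt_j^r.
$$
Passing to weak limits, we get $\la\bar p-\zeta+\cP(\tau,\zeta),\,\bar w-\cP(\tau,\zeta)\ra\ge0$ for a.e.\ $\tau$. This holds simultaneously for all rational $\zeta$, and hence for all $\zeta$. The choice $\zeta=\bar w+\bar p$ gives $\bar w=\cP(\tau,\bar w+\bar p)$. Thus $(\bar w,\bar p)$ is a limit of points of the graphs. By \eqref{prox}, for a.e.\ $\tau$ there is a surviving $I$ with
$$
({\rm Id}-\Pi_I(0))\,\bar w=\bar\alpha_I,\qquad \Pi_I(0)\,\bar w^{(r)}=\sigma\bar\beta_I.
$$
The first identity may be differentiated $r$ times a.e.\ on the set where it holds. Adding the result to the second identity proves \eqref{lim}.

{\bf Step~4:} {\em Boundedness of $\rho(t_j)/\ve_j$.} Suppose that this ratio tends to infinity along a subsequence. Apply Steps~1--3 with $\rho(t_j)$ in place of $\ve_j$. Then $\bar w=0$, so $\cP(\tau,0)=0$ for a.e.\ $\tau$, and by continuity for $\tau=1$. This is impossible, because now $|\cP_j(1,0)|=1$.
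\end{proof}

\section{Taylor Expansions and Their Convergence}\label{S5}

\begin{proposition}\label{taylor}
There is a formal series $\hat x\in\R[[t]]^n$ whose truncations $\xi_N$ of degree $N$ satisfy $x-\xi_N=O(t^{N+1})$ for every $N$.
\end{proposition}

\begin{proof}
Let $k\ge r$ be an integer, and let $\xi$ be a polynomial with $w=x-\xi=O(t^k)$. We show that $w/t^k$ has a limit $z_*$ and that $w-z_*t^k=O(t^{k+1})$. The proposition then follows by induction from $k=r$.

{\bf Step~1:} {\em A Lyapunov function for the limits.} Apply Lemma~\ref{blow} with any $t_j\to0$ and $\ve_j:=t_j^k$. The surviving sets, and the limits $\bar\alpha_I(\tau)=\alpha_I^0\tau^k$ and $\bar\beta_I(\tau)=\beta_I^0\tau^{k-r}$, do not depend on the sequence. By \eqref{lim}, the function $q:=\sigma\tau^{r-k}\bar w^{(r)}$ takes its values a.e.\ in a fixed finite set $D$.

Put $\Phi_t(y):=t^{r-2k}Q(t,t^ky)$, so that $Q_j(\tau,y)=\tau^{2k-r}\Phi_{t_j\tau}(\tau^{-k}y)$. For fixed $\zeta$, the point $({\rm Id}+\partial\Phi_t)^{-1}\zeta$ depends continuously on $t$. It is bounded as $t\downarrow0$ by Lemma~\ref{blow}, and it has finitely many cluster points by \eqref{prox}. Hence it converges. It follows that the sets $\gph\partial\Phi_t$ converge to a set $G$, which is again cyclically monotone. By Lemma~\ref{blow}, $(\tau^{-k}\bar w,q)\in G$ a.e.

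Rockafellar's construction \cite[Theorem~24.8]{rock} gives a proper convex function $\Phi$ with $G\cap(\R^n\times D)\subset\gph\partial\Phi$. This function is a supremum of affine functions with slopes in $D$, so it is finite and Lipschitzian. With $\tau=e^s$ and $Z(s):=e^{-ks}\bar w(e^s)$, we have $q\in\partial\Phi(Z)$ and
$$
Z'+kZ=\sigma q\ \ (r=1),\qquad Z''+(2k-1)Z'+k(k-1)Z=q\ \ (r=2).
$$
As in Weiss's monotonicity formula \cite{weiss}, define
$$
\cE[Z]:=\tfrac k2|Z|^2-\sigma\Phi(Z)\ \ (r=1),\qquad \cE[Z]:=\tfrac12|Z'|^2+\tfrac{k(k-1)}2|Z|^2-\Phi(Z)\ \ (r=2).
$$
Since $\Phi(Z)'=\la q,Z'\ra$ a.e., the derivative of $\cE[Z]$ is $-|Z'|^2$ for $r=1$ and $-(2k-1)|Z'|^2$ for $r=2$. So $\cE[Z]$ is nonincreasing. If it is constant on an interval, then so is $Z$. Because $q\in D$, the value of $Z$ on that interval lies in a fixed finite set $\mathcal Z$, and the value of $\cE[Z]$ lies in a fixed finite set $\mathcal V$.

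{\bf Step~2:} {\em Convergence of $w/t^k$.} Put $z(s):=e^{-ks}w(e^s)$ and $h:=\cE[z]$. For every sequence $s_j\to-\infty$, a subsequence of $z(s_j+\cdot)$ converges in $C^{r-1}_{\rm loc}$ to some $Z$ as in Step~1. Then $h(s_j+\cdot)\to\cE[Z]$ locally uniformly. In particular, the continuous function $h$ is bounded near $-\infty$.

Suppose that $h$ has no limit at $-\infty$. Choose $c_1<c_2$ strictly between its lower and upper limits, with $c_1\notin\mathcal V$. There are intervals $[s_j,s_j']$ tending to $-\infty$ on which $h\ge c_1$, with $h(s_j)=c_1$ and $h(s_j')=c_2$. By the compactness just noted, their lengths are bounded away from zero. The corresponding limit $\cE[Z]$ is nonincreasing, so it equals $c_1$ on an interval. This contradicts $c_1\notin\mathcal V$.

Hence $h$ converges, and every limit $Z$ is constant. All cluster points of the bounded continuous function $z$ at $-\infty$ thus lie in the finite set $\mathcal Z$. Therefore $z$ has a limit $z_*$.

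{\bf Step~3:} {\em Gain of one order.} Replace $\xi$ by the reference arc $\xi+z_*t^k$, so that now $w=o(t^k)$. Suppose that $|w(t'_j)|/(t_j')^{k+1}\to\infty$ for some $t'_j\to0$. Put $\psi(\tau):=\max\{\tau^k,\tau^{k+1}\}$, and let $t_j$ maximize $|w(t)|/\psi(t/t'_j)$ on $(0,\delta]$. The maximum is attained because $w=o(t^k)$.

Set $\ve_j:=|w(t_j)|$. Since $\psi(\tau)\ge\tau^{k+1}$, we have $\ve_j/t_j^{k+1}\ge|w(t'_j)|/(t'_j)^{k+1}$. Hence $t_j\to0$ and
$$
\ve_j/t_j^{k+1}\to\infty,\qquad \ve_j/t_j^k\to0.
$$
The inequality $\psi(\tau\tau')\le\psi(\tau)\psi(\tau')$ gives $|w_j|\le\psi$, so Lemma~\ref{blow} applies. Meromorphic functions have {\em integer} orders. Therefore every surviving pair in \eqref{pairs} has limit zero, and \eqref{lim} shows that $\bar w$ is a polynomial of degree less than $r$. Since $|\bar w(\tau)|\le\tau^k$ for $\tau\le1$ and $k\ge r$, we get $\bar w=0$. This contradicts $|\bar w(1)|=1$.
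\end{proof}

For $r=2$, the second derivative of $w=x-\xi_N$ is bounded. Taylor's formula on $[t,t+t^{N/2}]$ with $N\ge2$ then gives $\dot w=O(t^{N/2})$. So for both orders,
\begin{equation}\label{jet}
[x]-[\xi_N]=O(t^{N/2}).
\end{equation}
Order the formal series $V_i(t,\hat x)$ lexicographically. An index whose series is not maximal is inactive along $x$ for small $t>0$. From now on we discard such indices and renumber the others. The functions $h_i:=V_i-V_0$ then satisfy $h_i(t,\hat x)=0$.

\begin{proposition}\label{conv}
The series $\hat x$ has a positive radius of convergence.
\end{proposition}

\begin{proof}
Let $\cN$ be the $\R[[t]]$-submodule of $\R[[t]]^n$ generated by the vectors $\nabla h_i(t,\hat x)$. By the elementary divisor theorem, there are a basis $e_1,\ldots,e_n$ of $\R[[t]]^n$ and integers $k_1,\ldots,k_d\ge0$, with $0\le d\le n$, such that $t^{k_1}e_1,\ldots,t^{k_d}e_d$ is a basis of $\cN$.

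{\bf Step~1:} {\em Existence of formal multipliers without poles.} For an analytic or formal arc $\xi$, put
$$
\mathcal R_\xi:=\sigma\big(M(t,[\xi])\xi^{(r)}-F(t,[\xi])\big)-\nabla V_0(t,\xi).
$$
We claim that $\mathcal R_{\hat x}\in\cN$. Suppose not. Then one of the coordinate functionals of the basis $(e_l)$, multiplied by a negative power of $t$, gives a Laurent series $\eta$ with
$$
\la\eta,\cN\ra\subset\R[[t]],\qquad \la\eta,\mathcal R_{\hat x}\ra\notin\R[[t]].
$$
We may replace $\eta$ by its principal part, which is a polynomial in $1/t$. Take $\xi=\xi_N$ with $N$ large. Then the functions $\la\eta,\nabla h_i(t,\xi)\ra$ are bounded, while $\la\eta,\mathcal R_\xi\ra$ has a pole at $0$. Since $p=\sum_i\lambda_i\nabla h_i(t,\xi)-\mathcal R_\xi+O(|w|)$, it follows from \eqref{weq} and \eqref{jet} that
$$
\sigma\big\la\eta,M(t,[\xi])\,w^{(r)}\big\ra=-\la\eta,\mathcal R_\xi\ra+O(1).
$$
Integrate this against $\theta^{-1}\phi(t/\theta)$, where $\phi$ is a smooth probability density supported in $(1,2)$, and let $\theta\downarrow0$. After $r$ integrations by parts, the left-hand side tends to zero because $w=O(t^{N+1})$. The right-hand side is unbounded. This contradiction proves the claim.

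{\bf Step~2:} {\em Regularization of the constraints.} Write $t^{k_l}e_l=\sum_ic_{li}\nabla h_i(t,\hat x)$ with $c_{li}\in\R[[t]]$. Fix an integer $N$ larger than $r$ and all $k_l$. Truncate the $c_{li}$ at degree $N$, and use the resulting polynomials to define the analytic functions $H_l:=\sum_ic_{li}(t)h_i$. Then
$$
H_l(t,\hat x)=0,\qquad \nabla H_l(t,\hat x)\in t^{k_l}e_l+t^{N+1}\cN.
$$
By Nakayama's lemma, these gradients generate $\cN$. Step~1 therefore gives series $\hat\mu_l\in\R[[t]]$ with
\begin{equation}\label{formal}
M(t,[\hat x])\,\hat x^{(r)}=F(t,[\hat x])+\sigma\nabla V_0(t,\hat x)+\sigma\sum_{l=1}^d\hat\mu_l\nabla H_l(t,\hat x).
\end{equation}
Write $\hat x=\xi+t^N\hat y$, where $\xi:=\xi_N$ and $\hat y(0)=0$. Taylor's formula at $\hat x$ shows that
$$
H_l(t,\xi+t^Ny)\equiv t^{N+k_l}\la e_l(0),y\ra\pmod{t^{N+k_l+1}}.
$$
Hence the functions $\Theta_l(t,y):=t^{-N-k_l}H_l(t,\xi+t^Ny)$ are analytic at the origin, and $B:=\partial\Theta/\partial y$ has rank $d$ there. The rows of $B$ are $t^{-k_l}\nabla H_l(t,\xi+t^Ny)$, and $\Theta(t,\hat y)=0$.

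{\bf Step~3:} {\em Reduction to a Briot--Bouquet system.} Let $\vartheta:=t\,d/dt$. Put $\hat Y:=\hat y$ for $r=1$ and $\hat Y:=(\hat y,\vartheta\hat y)$ for $r=2$. Then $[\hat x]-[\xi]$ is $t^{N-r+1}$ times a polynomial in $(t,\hat Y)$. Also $t^{r-N}(\hat x^{(r)}-\xi^{(r)})$ equals $\vartheta^r\hat y$ plus a linear function of $\hat Y$.

Split each $\hat\mu_l$ into a polynomial $\mu_l$ and a multiple of $t^N$. Then \eqref{formal} becomes
$$
M\,\big(\hat x^{(r)}-\xi^{(r)}\big)=S(t,\hat Y)+t^NB^*\hat\gamma
$$
for some formal power series $\hat\gamma$. Here $S:=F+\sigma\nabla V_0+\sigma\sum_l\mu_l\nabla H_l-M\xi^{(r)}$ is regarded as an analytic function of $(t,Y)$. Modulo $t^{N-r}$ it does not depend on $Y$, and the equation shows that $S(t,\hat Y)$ is divisible by $t^{N-r}$. Hence $S(t,Y)/t^{N-r}$ is analytic.

Divide the equation by $t^{N-r}$, and apply $\vartheta^r$ to the identity $\Theta(t,\hat y)=0$. We obtain
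$$
M\,\vartheta^r\hat y-B^*(t^r\hat\gamma)=S_1(t,\hat Y),\qquad B\,\vartheta^r\hat y=S_2(t,\hat Y),
$$
where $M,B,S_1,S_2$ are analytic in $(t,Y)$ at the origin. There $M$ is positive definite and $B$ has full row rank, so this linear system in $(\vartheta^r\hat y,t^r\hat\gamma)$ is invertible. Thus $\hat Y$ is a formal solution, with $\hat Y(0)=0$, of a system $t\dot Y=\mathcal G(t,Y)$ with $\mathcal G$ analytic at the origin.

{\bf Step~4:} {\em Convergence.} It is classical that such formal solutions converge, and we recall the argument. Let $\Lambda$ be a Lipschitz constant of $\mathcal G$ on a complex polydisc. Let $Y_k$ be the truncation of $\hat Y$ of a degree $k>2\Lambda$, so that $\mathcal G(t,Y_k)-t\dot Y_k=O(t^{k+1})$. Consider holomorphic functions $\Delta$ on a small disc, with the norm $\sup|t|^{-k-1}|\Delta(t)|$. The mapping
$$
\Delta\mapsto\int_0^t\Big(\mathcal G\big(s,Y_k(s)+\Delta(s)\big)-s\dot Y_k(s)\Big)\frac{ds}s
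$$
is a contraction of a suitable ball, with constant $\Lambda/(k+1)<1/2$. Its fixed point gives an analytic solution with the same coefficients as $\hat Y$ up to degree $k$. The higher coefficients are determined recursively, since $j\,{\rm Id}-\partial_Y\mathcal G(0,0)$ is invertible for $j>k$. Hence $\hat Y$ converges, and so does $\hat x$.
\end{proof}

\section{Unique Continuation}\label{S6}

It remains to exclude a nonzero flat remainder. The next proposition establishes \eqref{goal} and thereby completes the proof of Theorem~\ref{core}.

\begin{proposition}
The solution $x$ agrees with the sum $\xi$ of the series $\hat x$ on some interval $[0,\delta]$.
\end{proposition}

\begin{proof}
Use $\xi$ as the reference arc. By \eqref{jet}, the functions $w$ and $E$ are flat. All the functions $U_i(t,0)$ are equal to one function $c(t)$. Hence $\omega:=U(t,w)-c$ is flat, and there is a constant $K_0$ with
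$$
\big|U_i(t,w)-c(t)-\la b_i,w\ra\big|\le K_0|w|^2\quad\mbox{for all }i.
$$

{\bf Step~1:} {\em Verifying that $|\omega|\le K_0|w|^2$.} By Proposition~\ref{sub}(ii), there is $\kappa>0$ such that, for each index set $I$, the distance from $0$ to $\co\{b_i(t)\,|\,i\in I\}$ is either zero for all small $t$ or at least $2t^\kappa$. Since $p=\sum_i\lambda_ib_i+O(|w|)$, we have for a.e.\ small $t$ that
\begin{equation}\label{steep}
0\notin\co\{b_i(t)\;|\;i\mbox{ is active at }t\}\quad\Longrightarrow\quad|p(t)|\ge t^\kappa.
\end{equation}
Suppose that $0$ is not in the convex hull of all the $b_i(t)$. Then \eqref{energy} gives $\sigma\omega^{(r)}\ge t^{2\kappa}/4$ on an interval $(0,\delta)$. Testing with $\theta^{-1}\phi(t/\theta)$ as above contradicts the flatness of $\omega$. Therefore $\max_i\la b_i,w\ra\ge0$, which yields $\omega\ge-K_0|w|^2$.

For the upper bound, consider the flat function $\Psi:=\omega-K_0|w|^2$. On the open set $\{\Psi>0\}$, every active index satisfies $\la b_i,w\ra>0$, so \eqref{steep} applies. The function $(|w|^2)^{(r)}$ is flat because $w^{(r)}$ is bounded. Thus \eqref{energy} gives
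$$
\sigma\Psi^{(r)}\ge t^{2\kappa}/4\quad\mbox{on }\{\Psi>0\}\cap(0,\delta).
$$
Suppose that $\Psi(t_1)>0$ for a small $t_1$. On the component of this set that contains $t_1$, the function $\Psi$ is monotone if $r=1$ and convex if $r=2$. So it does not decrease as $t$ moves away from $t_1$ in one of the two directions. The component therefore reaches $t_1/2$ or $3t_1/2$, and integration gives $\Psi\ge t_1^{2\kappa+r}/K$ at that point. For small $t_1$ this contradicts flatness. Hence $\Psi\le0$ near $0$.

{\bf Step~2:} {\em A Carleman-type estimate.} By Step~1, \eqref{weq}, and \eqref{energy}, there is $\delta<1/2$ such that
$$
|w^{(r)}|^2\le K_1\sigma\omega^{(r)}+KE^2,\qquad|\omega|\le K_0|w|^2\qquad\mbox{on }(0,2\delta),
$$
with a constant $K_1>0$. Let $\chi\ge0$ be a smooth function that equals $1$ on $[0,\delta]$ and vanishes near $2\delta$. We test the first inequality with $t^{-k}\chi$, where $k\ge1$. This is legitimate: $\omega$ and $E$ are flat, so an additional cutoff near $0$ can be removed by Fatou's lemma. We obtain
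$$
A_k:=\int_0^\delta t^{-k}|w^{(r)}|^2dt\le Kk^r\int_0^\delta t^{-k-r}|w|^2dt+K\int_0^\delta t^{-k}E^2dt+Kk^r\delta^{-k}<\infty,
$$
with $K$ independent of $k$. Hardy's inequality
$$
\int_0^\delta t^{-q-2}|v|^2dt\le\frac4{(q+1)^2}\int_0^\delta t^{-q}|\dot v|^2dt,\qquad v(0)=0,\ q\ge0,
$$
bounds the first two terms on the right by $K(k^{-r}+k^{-2})A_k$. Hence $A_k\le Kk^r\delta^{-k}$ for large $k$, and so
$$
\int_0^{\delta/2}|w^{(r)}|^2dt\le Kk^r2^{-k}\to0\quad\mbox{as }k\to\infty.
$$
Since $w$ is flat, it vanishes on $[0,\delta/2]$.
\end{proof}

\section{Applications to Motion Models}\label{S7}

Consider $N$ agents, modeled as rigid balls in $\R^d$ with centers $x_i$ and radii $L_i>0$. As in \cite{source,mv}, the admissible configurations form the set
$$
C:=\big\{x\in\R^{dN}\;\big|\;g_{ij}(x):=|x_i-x_j|^2-(L_i+L_j)^2\ge0\ \mbox{ for all }i<j\big\}.
$$
Since $\la\nabla g_{ij}(x),x\ra=2|x_i-x_j|^2>0$, assumption (H2) holds at every configuration.

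Linear independence, in contrast, fails already for seven equal disks in a hexagonal cluster. There are twelve contacts. Their gradients lie in $\R^{14}$ and annihilate the three-dimensional space of infinitesimal rigid motions, so they are dependent. In particular, their Gram matrix is not strictly diagonally dominant in the sense used in \cite{cz}. Theorem~\ref{traj} and Corollary~\ref{opt} cover these configurations and give the following result.

\begin{corollary}\label{crowd}
Let $N$, $d$, and the radii be arbitrary. In each of the following cases, the motion is piecewise analytic, and contacts between agents are made and broken only finitely many times on $[0,T]$.

{\bf(i)} The motion solves $\dot x\in\big(a_i(t)\,\mathcal U_i(x)\big)_{i=1}^N-N_C(x)$, where the spontaneous velocities $\mathcal U_i$ are analytic around the trajectory and the scalar controls $a_i$ are piecewise analytic.

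{\bf(ii)} The motion is a local minimizer of
$$
\|x(T)-x^{des}\|_1+\tau T+\frac12\int_0^T|a(t)|^2dt,\qquad\tau>0,
$$
subject to $\dot x\in a-N_C(x)$ and $x(0)=x_0$, with $a(t)\in\R^{dN}$.
\end{corollary}

Case (i) includes the velocities $\mathcal U_i(x)=-s_i(x_i-x_i^{des})/|x_i-x_i^{des}|$ of \cite[Section~8]{source} with arbitrary speeds $s_i$, as long as no center is at its destination. Analytic walls may be added in both cases, provided that (H2) holds along the motion.

\begin{remark}
If $g_i(t,x)=\la c_i,x\ra+d_i(t)$ with constant $c_i$ and analytic $d_i$, then Theorem~\ref{traj} holds without (H2). Indeed, \eqref{normal} is valid for all polyhedra. By Carath\'eodory's theorem, the multipliers can be supported on linearly independent vectors $c_i$, and the inequality in \eqref{plicq} holds for such multipliers.

This applies to linear complementarity systems $\dot x=Ax+B\mu+e(t)$, $0\le\mu\perp Dx+d(t)\ge0$, with analytic inputs $e,d$ and with $SB=D^*$ for some symmetric positive definite $S$. The substitution $y=S^{1/2}x$ brings them to the form \eqref{sp}. Their absolutely continuous solutions are therefore piecewise analytic.
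\end{remark}

\begin{example}
The following examples show the role of three of the assumptions.

{\bf(i)} {\em Analyticity.} Let $C=[0,\infty)$ and $x(0)=0$. Take the $C^\infty$ perturbation $f=\dot h$, where $h(t)=e^{-1/t}\sin(1/t)$ and $h(0)=0$. The solution is $x(t)=h(t)-\min_{[0,t]}h$. It has both zeros and positive values in every interval $(0,\delta)$.

{\bf(ii)} {\em Positive linear independence.} Let $f=0$ and $C(t)=\{x\in\R^2\,|\,x_1^2+\sqrt2\,x_2^2\le(1-t)^2\}$ on $[0,1]$. Then (H2) fails only at $t=1$. Start at a boundary point with positive coordinates. For $t<1$ we have $\dot x=-\mu(t)(x_1,\sqrt2\,x_2)$ with locally bounded $\mu$, so $x_2=c\,x_1^{\sqrt2}$ with $c>0$. Since $x(1)=0$, the trajectory is not piecewise analytic.

{\bf(iii)} {\em Symmetry of $M$.} Filippov's system \cite{filippov}
$$
\dot x_1=-\operatorname{sgn}x_1+2\operatorname{sgn}x_2,\qquad\dot x_2=-2\operatorname{sgn}x_1-\operatorname{sgn}x_2
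$$
has the form \eqref{incl} with $V=|x_1|+|x_2|$, $r=1$, $\sigma=-1$, and a positive definite but nonsymmetric $M$. Along its nonzero solutions, $V$ decreases at rate $2$ and is divided by $3$ in each quadrant. These solutions therefore switch infinitely many times in finite time.
\end{example}

\section{Conclusions and Future Research}\label{S8}

For analytic data, positive linear independence of the active gradients rules out accumulation of contact switches. This holds for sweeping trajectories with piecewise analytic controls, for shortest paths, and for local minimizers of $(P)$ under (H3). In these settings, every motion consists of finitely many analytic arcs and can be analyzed arc by arc.

Three questions remain. First, our proof treats one trajectory at a time, and it does not give a bound on the number of switches that is locally uniform in the initial data. Second, we do not know whether the number of switches stays finite for all prox-regular subanalytic sets, where piecewise analyticity can fail. Third, optimal control problems in which the normal reaction lowers the cost lead to Lagrangians that are discontinuous in the state. They include the motion model with unequal speeds and lie outside the scope of Theorem~\ref{core}.

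\end{document}
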